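# Tight Bounds on the Number of Labels for Decision Boundary Feature Extraction with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**< Abstract >**

Decision boundary feature extraction predicts how many linear features a classifier needs and finds them. We study the cost of both tasks when the data are standard Gaussian in N dimensions and the classifier returns noiseless labels at adaptively chosen points. Suppose the classifier depends on k < N linear features and its decision boundary has Gaussian area at most K, where K is at least a fixed power of 2k. For ε below an absolute constant, finding k features that reproduce all but a fraction ε of its decisions takes Θ(kN ln(K/ε) + k/ε) labels. For large k, merely deciding whether k features suffice takes Ω(k² ln K) labels, which is tight when N = O(k). The lower bounds hold for every procedure. The matching procedure accumulates outer products of averaged boundary normals, measuring each in the metric defined by the earlier ones.

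## I. INTRODUCTION

Lee and Landgrebe [1] observed that the normals to a decision boundary span the features a classifier needs. The rank of their decision boundary feature matrix gives the intrinsic discriminant dimension, and its eigenvectors give the feature vectors. For Gaussian maximum likelihood classifiers the normals have a closed form. For a general classifier they must be found numerically from its decisions. We ask how cheaply any procedure can carry out the two tasks.

We take the data to be standard Gaussian. The answer involves the original dimension N, the number of features k, the permitted loss ε, and the constant K that normalizes the matrix of [1], which is the weighted area of the boundary. For K at least a fixed power of 2k, we prove two results.

1. For every k < N and all ε below an absolute constant, finding the features takes Θ(kN ln(K/ε) + k/ε) labels.
2. For large k, deciding whether k features suffice, or every choice of k features loses more than 1/10, takes Ω(k² ln K) labels. This is tight for N = O(k).

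The second answer is a single bit, so its lower bound cannot come from counting outputs. It shows that, for N = O(k) and fixed ε, predicting the dimension is as expensive as finding the features. It also supplies the lower bound in the first result when k is close to N.

## II. BACKGROUND AND PREVIOUS WORKS

The method of [1] was extended to nonparametric classifiers in [2] and combined with support vector machines in [3]. These works evaluate their numerical procedures by experiment.

De, Mossel and Neeman [4] is the closest theoretical work. They call a classifier with k features a linear k-junta, and test for this property with poly(k, K, 1/ε) nonadaptive labels, independently of N. Using random parallel strips, they prove that nonadaptive tests need K^{1/10} labels when k = 1. This implies an Ω(ln K) bound for adaptive tests [5]. Our Ω(k² ln K) bound applies to their testing problem. Our upper bound is exponentially smaller in K than theirs, although it depends on N.

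Diakonikolas et al. [6] reduce dimension using smoothed gradients in the more general agnostic setting. Their query bound is polynomial in N/ε. Tyagi and Cevher [7] recover a hidden subspace from point evaluations, but require a smooth real-valued function. Bounds whose dependence on N is multiplied only by a polylogarithm of 1/ε are known for a single halfspace [8]. We assume no regularity of the boundary beyond its area.

Several tools are borrowed. Random strips and smoothed gradients come from [4]. Changing measure until a query aligns with a planted vector follows [9]. Our nested Gaussian windows are a form of stochastic localization [10]. Refining a hypothesis from a disagreeing pair follows junta testing [11], and the rank-one change of metric is space dilation [12].

## III. DEFINITIONS

### A. Boundary Area and Loss

Let X have the standard Gaussian density γ on ℝ^N. A classifier is a Borel function f: ℝ^N → {−1, +1} such that {f = 1} has locally finite perimeter. Its decision boundary S is the reduced boundary of this set, with inward unit normal **n**. For piecewise smooth regions this is the usual boundary. We write Π_U for orthogonal projection onto U.

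**Definition 1.** The **boundary area** is K(f) = ∫_S γ dS. The class 𝓕(N, k, K) consists of the classifiers with K(f) ≤ K and f(x) = f(Π_W x) for some k-dimensional subspace W.

**Definition 2.** The **loss** of a subspace U is

$$\mathrm{loss}(U)=\min_g \Pr\{f(X)\ne g(\Pi_U X)\}.$$

Restricting f optimally to the features in U raises its error probability by at most loss(U).

**Example 1.** The matrix of [1] is K(f)⁻¹∫_S **nn**ᵗγ dS. For f(x) = (−1)^{⌊λx₁⌋} sign(x₂) with λ large, K(f) is about λ and the second eigenvalue has order 1/λ. Yet the first eigenvector alone has loss 1/2. If normals are sampled with the weight that defines the matrix, order K(f) samples are needed to see the second feature. Theorem 4 finds adequate features with O(N ln K(f)) labels for fixed ε.

### B. The Two Tasks

A procedure may be randomized and may request f(x) at adaptively chosen points. It knows N, k, K and ε, and must succeed with probability at least 2/3.

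**Definition 3.** Q_ext is the least number of labels with which a procedure can return, for every f ∈ 𝓕(N, k, K), a k-dimensional U with loss(U) ≤ ε.

**Definition 4.** Q_dim is the least number of labels with which a procedure can accept every f ∈ 𝓕(N, k, K), and reject every f with K(f) ≤ K for which all k-dimensional subspaces have loss greater than 1/10.

In Sections IV and V we assume K ≥ (2k)^{C*}, where C* is a sufficiently large absolute constant. The classifiers there are random, so by averaging it suffices to treat deterministic procedures. Such a procedure with q labels is a binary tree with at most 2^q leaves. Auxiliary notation is local to each section.

## IV. LOWER BOUND FOR PREDICTING THE DIMENSION

### A. Two Random Classifiers

Put n = k + 1, m = ⌊n/2⌋, θ = K^{−1/2} and λ = K^{3/4}. Our classifiers use only the first n coordinates, so we work in ℝⁿ. Here o(1) tends to zero as k → ∞, uniformly in K.

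Choose a uniform unit vector v and an independent uniform index i₀ ∈ {1, …, m}. Given v, draw h₁, …, h_{n−m}, e₁, …, e_m independently from 𝒩(0, I − vvᵗ). This is the **redundant model**. In the **informative model**, v is then added to e_{i₀}. In both, put

$$b_i=h_i+\theta e_i\qquad(1\le i\le m).$$

Let A be the n × n matrix whose rows a₁, …, a_n are the h's and b's. Let g₁, …, g_n be independent stationary ±1 signals on ℝ, each changing sign at the points of a Poisson process of rate 1/2. They are Markov processes with correlation e^{−|t|}. Define

$$f(x)=\prod_{j=1}^n g_j(\lambda\,a_j\cdot x).$$

Thus the dimension is decided by the small differences between pairs of nearly parallel families of strips.

**Lemma 1.** With probability 1 − o(1), f must be accepted in the redundant model and rejected in the informative model.

***Proof.*** In both models E K(f) ≤ (λ/2)Σ E|a_j| ≤ λn^{3/2} = o(K). In the redundant model Av = 0, so f has k features.

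Consider the informative model. Use an orthonormal basis ending with v, and put e_{i₀} last. The matrix of h's and e's has the form

$$\begin{pmatrix}G&0\\ g^t&1\end{pmatrix},$$

with G and g standard Gaussian. With probability 1 − o(1), |g| ≤ n and every row of G is at distance at least n⁻² from the span of the others, so that ‖G⁻¹‖ ≤ n³. The least singular value of λA is then at least λθ/(9n⁴) ≥ ℓ, where ℓ = K^{1/5}.

Fix such an A. We can write λAX = Y + ℓZ in distribution, with Z standard Gaussian and independent of Y. Put

$$c_j(y)=E_{Z_j}\,g_j(y+\ell Z_j)\,g_j(y+\ell Z_j+1).$$

The process g_j(t)g_j(t + 1) has mean 1/e, and its values at times more than 1 apart are independent. Hence c_j(y) has mean 1/e and variance at most 1/ℓ. By Markov's inequality, with probability at least 1 − 8n/√ℓ over the signals, E_Y|c_j(Y_j)| ≤ 1/2 for all j.

Now let U ⊂ ℝ^N have dimension k. Choose w ∈ ℝⁿ orthogonal to U, scaled so that λAw has maximum norm 1 and some coordinate j equal to +1. Then |w| ≤ √n/ℓ. Given Y, the expectation of f(X)f(X + w) factors over coordinates, so its absolute value is at most |c_j(Y_j)|. The laws of X and X + w differ by at most |w| in total variation. Therefore

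$$1/4\le\Pr\{f(X)\ne f(X+w)\}\le 2\,\mathrm{loss}(U)+|w|,$$

and loss(U) > 1/10. ∎

### B. Simulating Labels by Linear Readings

Let β = 1/100, and let α ≤ 1/100 be a small constant fixed in Lemma 4. Put h = ⌊α²m²⌋. Consider a procedure that requests labels at q ≤ (h ln K)/10 distinct points x₁, …, x_q.

We describe a simulator that knows the h's but knows only the projection of each e_i onto a subspace F_i, initially {0}. When x_t is requested, it examines each difference d = x_t − x_s with s < t, for each row i. It forms b̃_i = h_i + θΠ_{F_i}e_i and declares a **hit** if

$$|\tilde b_i\cdot d|<\sqrt\theta\,\mathrm{dist}(d,F_i).\tag{1}$$

At a hit it reads e_i·d and adds d to F_i. After ⌈αm⌉ hits, row i is **full**: the simulator reads all of e_i and sets F_i = ℝⁿ. The current value of b̃_i·d is recorded as its estimate of b_i·d.

**Lemma 2.** In either model, the simulator can use these readings and independent randomness to generate answers whose law is within o(1) of the true law in total variation.

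***Proof.*** With probability 1 − o(1), all |e_i| ≤ n. In that case

$$|(b_i-\tilde b_i)\cdot d|\le\theta n\,\mathrm{dist}(d,F_i).\tag{2}$$

After a hit the estimate is exact. Otherwise (1) fails and its relative error is O(n√θ). In particular, the simulator knows the order of the numbers b_i·x_s. Almost surely there are no ties, since the tree contains finitely many points.

The factors of f belonging to the h's are generated exactly. For a factor belonging to b_i, suppose the nearest earlier arguments on the two sides are at distances Δ₋ and Δ₊, with values σ₋ and σ₊. By the Markov property, the new value is σ with probability proportional to

$$(1+\sigma\sigma_-e^{-\Delta_-})(1+\sigma\sigma_+e^{-\Delta_+}),$$

where a factor is omitted if that neighbor is absent. The simulator uses this rule with its estimated distances, and answers arbitrarily if its estimates give no consistent order.

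Each function ln(1 ± e^{−Δ}) is 1-Lipschitz in ln Δ. So each conditional probability changes by O(n√θ), and the total error is O(qmn√θ) = o(1). ∎

Call a hit an **exposure** if adding d would make |Π_{F_i}v|² > β. The next two lemmas concern the simulation in the redundant model.

**Lemma 3.** The probability that h hits occur with no exposure among them is o(1).

***Proof.*** If all |e_i| ≤ n, then (1) and (2) show that every hit satisfies

$$|b_i\cdot d|\le2\sqrt\theta\,\mathrm{dist}(d,F_i).\tag{3}$$

Fix v, a leaf of the tree, and a list of h triples (i, s, t) describing possible hits without exposure. These determine every d and F_i in the list. Given v, the b_i are independent with law 𝒩(0, (1 + θ²)(I − vvᵗ)). Conditional on the earlier inner products in the list, b_i·d is Gaussian with standard deviation at least

$$\mathrm{dist}(d,F_i+\mathbb Rv)=\mathrm{dist}(d,F_i)\,\frac{\mathrm{dist}(v,F_i+\mathbb Rd)}{\mathrm{dist}(v,F_i)}\ge\sqrt{1-\beta}\;\mathrm{dist}(d,F_i).$$

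The equality computes in two ways the area spanned by d and v modulo F_i. Hence all h inequalities (3) hold with probability at most (2√θ)^h. A union bound over leaves and lists gives

$$2^q\,(2mq^2\sqrt\theta)^h\le K^{h/10}K^{-h/5}=o(1).\qquad∎$$

**Lemma 4.** If α is small enough, the probability of an exposure among the first h hits is o(1).

***Proof.*** During these hits at most αm rows become full. Fix a set J of ⌊αm⌋ rows. Stop the simulation just before an exposure, or just before a row outside J is read in full. We bound the probability of stopping at an exposure, and then sum over J.

Condition on the h's, the e_i with i ∈ J, and the simulator's randomness. By rotation invariance, v is uniform on the unit sphere of a subspace of dimension m − |J| ≥ m/2. Given v, the other e_i remain independent with law 𝒩(0, I − vvᵗ). Let Pr₀ be the law in which they are instead standard Gaussian and independent of v.

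Under Pr₀, the simulation continued through exposures is independent of v. An exposure implies |Π_F v|² > β for the span F of the hits of some row, and dim F ≤ ⌈αm⌉. Use a 1/2-net of the unit sphere of F, together with the cap bound Pr{v·z ≥ t} ≤ e^{−Dt²/2} for a uniform unit vector in ℝ^D and |z| ≤ 1. This gives

$$\Pr\nolimits_0\{\text{exposure}\}\le m\,5^{\lceil\alpha m\rceil}e^{-\beta m/16}.\tag{4}$$

Now fix v, and put t_i = |Π_{F_i}v|² and y_i = e_i·Π_{F_i}v. The true law of e_i is the standard Gaussian conditioned on e_i·v = 0. So the likelihood ratio of the readings with respect to Pr₀ is the martingale

$$\Lambda=\prod_{i\notin J}(1-t_i)^{-1/2}\exp\Big(-\frac{y_i^2}{2(1-t_i)}\Big).$$

Under Pr₀, a reading adds to y_i a conditionally centered Gaussian whose variance is the increase in t_i. At the stopping time all t_i ≤ β. Complete each t_i to β by adding an independent 𝒩(0, β − t_i) variable to y_i. The displayed product remains a martingale.

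The completed y_i are independent 𝒩(0, β), because exp Σ(√−1 u_i y_i + u_i²t_i/2) is a martingale for all real u_i. Jensen's inequality and a Gaussian integral now show that, at the stopping time,

$$E_0\Lambda^2\le(1-\beta^2)^{-m/2}\le e^{\beta^2m}.$$

By (4) and the Cauchy–Schwarz inequality, the probability in the lemma is at most

$$\binom m{\lfloor\alpha m\rfloor}\Big(m\,5^{\lceil\alpha m\rceil}e^{-(\beta/16-\beta^2)m}\Big)^{1/2}.$$

Since β/16 > β², this is o(1) for small α. ∎

### C. The Lower Bound

**Theorem 1.** There are absolute constants c > 0 and k₀ such that Q_dim ≥ ck² ln K whenever k₀ ≤ k < N and K ≥ (2k)^{C*}.

***Proof.*** Interrupt the simulation just before row i₀ has an exposure or is read in full. In the redundant model, i₀ is independent of the run. By Lemmas 3 and 4, interruption has probability at most α + o(1).

Condition on v, i₀, the simulator's randomness, the h's, and all e_i with i ≠ i₀. These have the same law in both models. The vector e_{i₀} is standard Gaussian conditioned on e_{i₀}·v = 0 in one model, and on e_{i₀}·v = 1 in the other. With t = t_{i₀} and y = y_{i₀} as above, the log-likelihood ratio of the informative model to the redundant model is

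$$\frac{y-t/2}{1-t}.$$

In the redundant model, a reading that raises t to t′ gives the new y the conditional mean y(1 − t′)/(1 − t). Thus y/(1 − t) is a martingale with mean zero. The Kullback–Leibler divergence between the interrupted runs is therefore at most β/(2(1 − β)). By Pinsker's inequality, their total variation distance is below 0.06.

With Lemma 2, the acceptance probability in the redundant model exceeds that in the informative model by at most 0.06 + α + o(1). By Lemma 1, a correct procedure needs a difference of 1/3 − o(1). So for large k it must use more than (h ln K)/10 labels. ∎

## V. LOWER BOUNDS FOR FINDING THE FEATURE VECTORS

### A. The Cost of Precision

**Theorem 2.** If K ≥ (2k)^{C*} and ε ≤ 1/400, then Q_ext = Ω(k(N − k) ln(K/ε)).

***Proof.*** Let u₁, …, u_k be a uniformly random orthonormal frame, and put λ = K/(2k). The classifier f(x) = ∏(−1)^{⌊λu_i·x⌋} has area at most K.

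Suppose loss(U) ≤ ε, and let w ⊥ U be a unit vector. For 0 ≤ t ≤ 1, the Cauchy–Schwarz inequality applied to the shifted Gaussian density gives

$$\Pr\{f(X)\ne f(X+tw)\}\le\varepsilon+\sqrt{e\varepsilon}\le3\sqrt\varepsilon.$$

The k factors change sign independently, and the fractional part of λu_i·X has density between 1/2 and 3/2. So the left side is at least tλ|u_i·w|/2 whenever tλ|u_i·w| ≤ 1/3. Since 6√ε < 1/3, every u_i lies within δ = 6√ε/λ of U.

We bound the probability of this event for a fixed U. By rotation invariance, we may instead fix the frame and let U^⊥ be the row space of a d × N standard Gaussian matrix G, with d = N − k. The norm ‖G‖ is independent of this row space and is at most 4√N with probability at least 1/2. Also |Gu_i| ≤ ‖G‖ dist(u_i, U), and the |Gu_i| are independent χ_d variables. Using Pr{χ_d ≤ s√d} ≤ (s√e)^d and N/d ≤ k + 1, the probability is at most

$$2\,(7\delta\sqrt{k+1})^{kd}\le2(\varepsilon/K)^{kd/2}.$$

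There are at most 2^q outputs, so 2/3 ≤ 2^{q+1}(ε/K)^{kd/2}. ∎

### B. The Cost of Rare Regions

**Theorem 3.** There is an absolute c₀ > 0 such that Q_ext = Ω(k/ε) whenever K ≥ k and ε ≤ c₀/N.

***Proof.*** Put η = aε/k, with a a large constant chosen before c₀. Choose independent uniform unit vectors u_i and uniform offsets t_i ∈ [0, 1], for i ≤ k. Let f = −1 exactly on the union of the slabs T_i = {|u_i·x − t_i| ≤ η}. Its area is at most k. Attach to each output U a unit vector w ⊥ U, and suppose q ≤ 1/(400η).

If T_i is omitted, the requests and w are independent of (u_i, t_i). Restoring T_i changes the run with probability at most 2ηq. Hence

$$\Pr\{|u_i\cdot w|\le2\eta\}\le2\eta q+O(\eta\sqrt N)\le1/100.$$

With probability at least 0.98, therefore, at least k/2 slabs are disjoint from their translates by w.

Each T_i ∩ {|w·x| ≤ 5} has measure at least c₁η, for an absolute c₁ > 0. Any two slabs of width 2η normal to u_i and u_j meet in measure at most η²/sin∠(u_i, u_j). If k ≥ 2, then N ≥ 3 and the reciprocal sine has mean at most π/2. With probability at least 0.9, these bounds sum to at most 16k²η².

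When both events hold, the set of x with |w·x| ≤ 5, f(x) = −1 and f(x + w) = 1 has measure at least

$$c_1k\eta/2-32k^2\eta^2\ge c_1a\varepsilon/4.$$

A classifier based on U errs at x or at x + w, and γ(x) ≤ e⁶γ(x + w) on this set. So its measure is at most (1 + e⁶) loss(U). For large a, this gives loss(U) > ε with probability at least 0.88. ∎

## VI. A PROCEDURE THAT ATTAINS THE BOUNDS

### A. Windows

A **window** is a Gaussian density ω = 𝒩(μ, C) with 0 ≺ C ≺ I. Assume f is not almost everywhere constant. Let p be the probability of {f = 1} under ω, and put p̄ = 1 − p. Define

$$V=p\bar p,\qquad A=\int_S\omega\,dS,\qquad b=E[Z f(\mu+C^{1/2}Z)],$$

with Z standard Gaussian. The Gauss–Green formula, Bessel's inequality and the Gaussian isoperimetric inequality [15] give, respectively,

$$C^{-1/2}b=2\nabla_\mu p=2\int_S\mathbf n\,\omega\,dS,\qquad |b|^2\le4V\le1,\qquad V\le2\|C\|^{1/2}A.\tag{5}$$

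The form of isoperimetry used is that a set of standard Gaussian measure p has Gaussian perimeter at least √(2/π) min(p, p̄). If f depends only on W, the averaged normal C^{−1/2}b lies in W.

Let (7/8)C ⪯ C′ ≺ C. A **refinement** of ω is ω′ = 𝒩(μ′, C′) with μ′ ~ 𝒩(μ, C − C′), so that Eω′ = ω. Primes denote quantities of ω′.

**Definition 5.** A **zoom** from ω to covariance C′ draws five labels from ω and lets s be the opposite of their majority. It takes a point X* from ω conditioned on f = s. It then draws μ′ from its conditional law in a refinement, given that a sample from ω′ equals X*.

Let π = Pr{s = 1} and π̄ = 1 − π. Then π ≤ 10p̄³ and π̄ ≤ 10p³. The law of μ′ in a zoom has density

$$D=\pi p'/p+\bar\pi\,\bar p'/\bar p$$

with respect to its law in a refinement. Write E_z for expectation in a zoom.

**Lemma 5.** A zoom satisfies

$$E_z\frac{A'}{AD}=1,\qquad E_z\frac{DV}{V'}\le1+600\,(E_z|b'|^2)^{1/8},\qquad E_z\frac1{\omega'\{f=-s\}}\le80.$$

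***Proof.*** In this proof E refers to a refinement. The first claim is EA′ = A.

For the Gaussian noise operator 𝒯 with squared correlation 1/8, and F ≥ 0, Nelson's inequality [13] states ‖𝒯F‖₃ ≤ ‖F‖_{5/4}. Borell's reverse inequality [14] states ‖𝒯F‖₋₃ ≥ ‖F‖_{1/2}. In the standardized coordinates of ω, p′ is obtained from the indicator of {f = 1} by applying 𝒯 and then a further measure-preserving averaging, since C − C′ ⪯ C/8. By Jensen's inequality,

$$Ep'^3\le p^{12/5},\qquad Ep'^{-3}\le p^{-6},$$

and likewise for p̄.

Put Δ = p′ − p and σ² = EΔ². Then E|Δ|³ is at most σ² and at most 2 min(p, p̄)^{12/5}. Combining these bounds with exponents 1/4 and 5/12 gives (E|Δ|³)^{2/3} ≤ 3V√σ. Since EΔ = 0, Hölder's inequality yields

$$\frac{\bar p}{p}\,E\frac{p'}{\bar p'}=1+\frac1V\,E\frac{\Delta^2}{\bar p'}\le1+\frac{3\sqrt\sigma}{\bar p^{\,2}}.\tag{6}$$

The same holds with the labels exchanged. Therefore

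$$E_z\frac{DV}{V'}=\pi^2\frac{\bar p}{p}E\frac{p'}{\bar p'}+2\pi\bar\pi+\bar\pi^2\frac{p}{\bar p}E\frac{\bar p'}{p'}\le1+600\sqrt\sigma.$$

The Gaussian Poincaré inequality and C − C′ ⪯ C′ give σ² ≤ E|b′|²/4. Moreover D ≥ V′ ≥ |b′|²/4. Thus E_z|b′|² ≥ E|b′|⁴/4 ≥ σ⁴, which proves the second claim.

The third expectation equals (π/p)E(p′/p̄′) + (π̄/p̄)E(p̄′/p′). By (6), each term is at most 40. ∎

Given ω′ and s, the point X* has law ω′ conditioned on f = s. The next zoom reuses it if it selects the same label. Otherwise it samples ω′ until the other label appears. By Lemma 5, successive zooms cost at most 85 labels each in expectation, however unbalanced the windows become.

### B. The Procedure

We use large absolute integer constants, chosen in the order C₁, C₂, C₃, C₀. Put

$$L=\lceil C_0+4\ln(kK/\varepsilon)\rceil,\quad T=C_1L,\quad H=C_2k,\quad M=C_3N,\quad B=\lceil100H/\varepsilon\rceil.$$

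Let ρ = (16/17)^{1/2}, r_j = ρ^j e^{L/2}, and C(P, r) = (I + P/r²)⁻¹.

**Procedure.** Start with P = I. For trials t = 1, …, B, do STEP 1 and STEP 2.

1. Record the span U_t of k leading eigenvectors of P. Put C = C(P, r₀), draw μ ~ 𝒩(0, I − C), and label two independent points from 𝒩(μ, C). If the labels agree, go to the next trial.
2. If H passes have already been made, report failure. Otherwise make a **pass**, using the two points to supply the first X*. For j = 1, …, T:
   - Zoom to the covariance C = C(P, r_j).
   - If r_j ≤ 1, estimate b by an average of M fresh samples, and project the estimate onto the unit ball to obtain b̂. Put ξ̂ = r_j C^{−1/2}b̂ and replace P by P + ξ̂ξ̂ᵗ/16.
3. After the last trial, report failure if the (k + 1)st largest eigenvalue of P exceeds e^L. Otherwise return U_t for a uniformly random t.

Between consecutive windows of a pass, C⁻¹ increases by a factor of at most (17/16)² < 8/7. So every zoom is admissible.

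**Theorem 4.** For all 1 ≤ k < N, K ≥ 1 and 0 < ε ≤ 1/2,

$$Q_{\rm ext}=O\big(kN\ln(kK/\varepsilon)+k/\varepsilon\big),\qquad Q_{\rm dim}=O\big(kN\ln(2kK)\big).$$

***Proof.*** Put τ = HT. The expected number of labels is at most 2B + τ(M + 85), which has the stated order.

*The output is rarely wrong.* This part holds for any classifier. Let d_t be the conditional probability of disagreement in trial t. If the run does not fail, the covariance in STEP 1 has eigenvalues c_i ≥ 1/2 on U_t^⊥, because P only increases. Expand f in Hermite polynomials in the eigenbasis of P. Then

$$d_t=\tfrac12\sum_\nu\hat f(\nu)^2\Big(1-\prod_i(1-c_i)^{\nu_i}\Big)\ge\tfrac14E\,\mathrm{Var}(f\mid\Pi_{U_t}X)\ge\tfrac12\,\mathrm{loss}(U_t).\tag{7}$$

There are at most H + 1 disagreements, so EΣd_t ≤ 2H. The probability of returning a subspace with loss above ε is thus at most 4H/(Bε) ≤ 0.04.

Now let f ∈ 𝓕(N, k, K) depend on W. We show that failure is unlikely by bounding ln det P from both sides. Conditioning on the past will always exclude the retained points, whose conditional laws were identified above.

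*A potential for one pass.* For the j-th window of a pass, put Ψ_j = r_j A_j/V_j. Since P ⪰ I, (5) gives Ψ_j ≥ 1/2. We have

$$\frac{\Psi_j}{\Psi_{j-1}}=\rho\cdot\frac{A'}{AD}\cdot\frac{DV}{V'}.$$

Apply Lemma 5 with Jensen's inequality, and then with the Cauchy–Schwarz inequality:

$$E_z\ln\frac{\Psi_j}{\Psi_{j-1}}\le-\frac1{33}+600(E_z|b_j|^2)^{1/8},\qquad E_z\sqrt{\Psi_j}\le25\sqrt{\Psi_{j-1}}.\tag{8}$$

A window in STEP 1 produces disagreement with probability 2V, and its area A has mean K(f). Summing over trials, we find for each of the H possible passes that

$$E[\Psi_0\,1\{\text{the pass occurs}\}]\le2Br_0K\le e^L.\tag{9}$$

*The determinant stays small.* By (5), ξ = r_j C^{−1/2}b_j lies in W and |ξ| ≤ Ψ_j. By (8), (9) and Markov's inequality, some Ψ_j exceeds e^{10T} with probability at most τe^{−T}. Let P* be the final matrix if updating is stopped as soon as this happens.

The sample average has second moment matrix at most bbᵗ + I/M, and projection onto the unit ball only reduces it. Also r_j²C⁻¹ = r_j²I + P ⪯ 2P at an update. Before the stopping time, the updated matrix therefore has conditional mean at most (1 + 1/M)P + e^{20T}Π_W. Hence

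$$EP^*\preceq e^{\tau/M}\,(I+\tau e^{20T}\Pi_W).\tag{10}$$

At an update, ξ̂ᵗP⁻¹ξ̂ lies between |b̂|² and 2|b̂|². So ln det P increases by between |b̂|²/32 and 1/8. For large C₀ we have τ²e^{−T} ≤ 1/100. Concavity of ln det now gives, for the final P,

$$E\ln\det P\le\tau N/M+21kT+1\le\tau\,(1/C_3+22/C_2).\tag{11}$$

*Many passes would make it large.* Suppose all H passes occur with probability at least 1/10. Condition on any given pass occurring. By (9), E ln Ψ₀ ≤ L + ln 10. Sum the first inequality in (8), use Ψ_T ≥ 1/2, and apply Jensen's inequality. For C₁ ≥ 200 this gives

$$\sum_{j=1}^TE|b_j|^2\ge\kappa T,\qquad\kappa=30000^{-8}.$$

At most 17L of these steps have r_j > 1. If C₁ ≥ 34/κ, the updating steps contribute at least κT/2. At each of them E|b̂ − b|² ≤ N/M, so

$$E|\hat b|^2\ge E|b|^2/2-1/C_3.$$

If C₃ ≥ 8/κ, the pass raises ln det P by at least κT/256 in expectation. Removing the conditioning and summing over passes gives E ln det P ≥ κτ/2560. This contradicts (11) for large C₂ and C₃. Failure in STEP 2 therefore has probability below 1/10.

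*The remaining eigenvalues stay small.* The (k + 1)st eigenvalue of P* is at most 1 + tr(Π_{W^⊥}(P* − I)). If C₃ ≥ 4C₁C₂, then (10) bounds the mean of this trace by

$$N(e^{\tau/M}-1)\le\tau e^{L/4}\le C_1C_2Le^{L/2}.$$

For large C₀, failure in STEP 3 has probability at most 0.02, including the event P ≠ P*.

Finally, report failure if the number of labels exceeds 20 times the bound on its mean. This costs probability at most 0.05, so extraction succeeds with probability at least 0.79. For Q_dim, take ε = 1/10 and accept exactly when a subspace is returned. ∎

### C. The Multiclass Problem

Theorem 4 holds for any finite number of classes, with constants independent of that number, when S is the union of the class boundaries. At each trial, assign independent random signs to the classes, and use the resulting two-class classifier for that trial and its pass. It depends only on W and has area at most K, so the analysis of failure is unchanged.

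If the conditional class probabilities given Π_U X are p_c, the conditional variance in (7) has mean 1 − Σp_c² ≥ 1 − max p_c over the signs. Thus d_t ≥ loss(U_t)/4, and the success probability is at least 0.75.

### D. The Number of Labels

**Theorem 5.** There are absolute constants C*, ε₀ > 0 and k₀ with the following property. For all 1 ≤ k < N, K ≥ (2k)^{C*} and 0 < ε ≤ ε₀,

$$Q_{\rm ext}=\Theta\big(kN\ln(K/\varepsilon)+k/\varepsilon\big).$$

If also k ≥ k₀, then Q_dim is Ω(k² ln K) and O(kN ln K).

***Proof.*** Theorems 1 and 4 give everything except the lower bound on Q_ext. Put G = kN ln(K/ε). If k ≤ N/2 or k < k₀, then N − k = Ω(N), and Theorem 2 gives Q_ext = Ω(G).

Otherwise N < 2k and k ≥ k₀. Suppose first that 1/ε ≤ K. Two Gaussian points that share their projection onto U, and are otherwise independent, have different labels with probability between loss(U) and 2 loss(U). Running an extraction procedure three times and checking each output on a constant number of such pairs shows that Q_dim ≤ 3Q_ext + O(1). Theorem 1 then gives Q_ext = Ω(G).

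If instead 1/ε > K, then ε ≤ c₀/N and k ≤ ε^{−1/2}. So G ≤ 4k² ln(1/ε) = O(k/ε), and Theorem 3 gives Q_ext = Ω(G).

The term k/ε follows from Theorem 3 when ε ≤ c₀/N, and is O(G) otherwise. ∎

## VII. CONCLUSION

For standard Gaussian data, noiseless labels, small ε and an area bound at least a fixed power of 2k, we have determined the number of labels needed to extract k features up to an absolute constant. Accumulating outer products of boundary normals, as proposed in [1], attains this order once the normals are averaged over windows adapted to the accumulated matrix. For large k, N = O(k) and fixed ε, predicting the intrinsic discriminant dimension costs the same order as finding the features.

The constants in the procedure are large, and we make no claim about its practical performance. The exact order remains open for smaller K, and for predicting the dimension when N is much larger than k.
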